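# THE POSSIBLE LIMITS OF DENSITY PROCESSES UNDER LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Csörgő and Mielniczuk showed that, for long-range dependent observations $G(Z_j)$ and under smoothness conditions, the normalized error of a kernel density estimator converges to a random multiple of a fixed function $J_m'$, where $m$ is the Hermite rank of the level sets of $G$. We ask which ranks and which functions can occur. If $G$ is nonconstant, real analytic and has limits at $\pm\infty$, then $m\le4$, and all four values occur. Every rank becomes possible if the limits are not required, or if analyticity is weakened to infinite differentiability. For every rank and every marginal density we determine the $L^1$-closure of the set of functions $J_m'$. This closure is described by an isoperimetric inequality, and a least favorable transformation exists, if and only if $m$ is $1$, $2$ or $4$.

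*Key words and phrases.* Long-range dependence, Gaussian subordination, kernel density estimators, Hermite rank, analytic functions, Markov moment problem.

## 1. Introduction and results

Consider observations $X_j=G(Z_j)$, where $G$ is a Borel function and $\{Z_j\}$ is a stationary Gaussian sequence with standard normal marginals. The covariances are $r(k)=k^{-\alpha}L(k)$, with $0<\alpha<1$ and $L$ slowly varying and eventually positive. Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and law $\gamma$. We write $F$ both for the distribution function and for the law of $X=G(Z)$. With $H_k$ the monic Hermite polynomials, put

$$
J_k(x)=E\big(H_k(Z)\mathbf 1\{X\le x\}\big),\qquad m(G)=\min\{k\ge1: J_k\not\equiv0\}.
$$

We call $m(G)$ the *rank* of $G$. It is the Hermite rank of the whole class of indicators $\mathbf 1\{G\le x\}$, and can be smaller than that of the single function $G$. It is unaffected by a *change of scale*, that is, by applying a strictly monotone function to $G$.

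Let $m=m(G)<1/\alpha$, and let $d_{m,n}^2\asymp n^{2-m\alpha}L^m(n)$ be the variance of $\sum_{j\le n}H_m(Z_j)$. Dehling and Taqqu (1989) proved that the empirical distribution function $F_n$ satisfies

$$
\frac n{d_{m,n}}(F_n-F)\to_{\mathscr D}J_mY_m \tag{1.1}
$$

in the supremum norm, where $Y_m$ has a Hermite distribution of order $m$. Suppose also that $F$ has a sufficiently smooth density $f$ and that $J_m'$ is bounded and uniformly continuous. For suitable kernels and bandwidths, Csörgő and Mielniczuk (1995) proved that the kernel estimator $f_n$ then satisfies

$$
\frac n{d_{m,n}}(f_n-f)\to_{\mathscr D}J_m'Y_m \tag{1.2}
$$

in the same norm. Thus the transformation enters the limit only through the pair $(m,J_m')$.

Which pairs occur? Monotone functions have rank 1, and $z^2$ has rank 2. For higher ranks, Csörgő and Mielniczuk refer to Dehling and Taqqu (1992), who construct continuous functions of arbitrarily high rank. We ask how regular such a function can be, and what $J_m'$ can be when $f$ is prescribed. The first answer is that a large class of transformations never gets beyond rank 4.

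**THEOREM 1.** *Let $G$ be nonconstant and real analytic on $\mathbb R$, with finite or infinite limits at $-\infty$ and $+\infty$. Then $m(G)\le4$. If $m(G)\ge3$, the two limits have a common finite value $x_\infty$, and*

$$
G(z)-x_\infty\sim c\,\big(|z|e^{-z^2/2}\big)^{\beta}\qquad\text{as }|z|\to\infty \tag{1.3}
$$

*for some $c\ne0$ and some rational $\beta>0$. If $m(G)=4$, then $G$ is even. Each of the ranks $1,2,3,4$ occurs in this class, and $z^2e^{-z^2}$ has rank $4$.*

The theorem bears on (1.2) through changes of scale, which cannot be avoided there when $m\ge2$. Indeed, if $G'(z_0)=0$, then $P\{|X-G(z_0)|\le\varepsilon\}/\varepsilon\to\infty$. So a differentiable $G$ with bounded $f$ is monotone, which is the case treated by Rosenblatt (1991).

Let $G$ be a change of scale of a function in Theorem 1. If $\alpha<1/4$, then (1.1) always applies, and $\sup|F_n-F|$ is in probability of order at least $n^{-2\alpha}L^2(n)$. The same is true of $\sup|f_n-f|$ whenever (1.2) holds. If $\alpha>1/4$, every square-integrable function of $Z_j^2e^{-Z_j^2}$ has summable covariances. Hence $1/4$ is the threshold below which no such transformation removes the long memory.

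Fix a density $f$. Let $\mathscr L_m(f)\subset L^1(\mathbb R)$ be the set of derivatives $J_m'$ of all Borel $G$ such that $G(Z)$ has density $f$ and $m(G)\ge m$. These derivatives exist, since $J_m'(x)=f(x)E(H_m(Z)\mid X=x)$. Under the conditions for (1.2), the possible limit functions of rank $m$ are the nonzero, bounded and uniformly continuous members of $\mathscr L_m(f)$. The next theorem shows that relaxing either hypothesis of Theorem 1 removes all restrictions, up to approximation.

**THEOREM 2.** *Let $m\ge1$, $h\in\mathscr L_m(f)$ and $\varepsilon>0$. There are a function $U:\mathbb R\to[0,1]$, with $U(Z)$ uniform, and a trigonometric polynomial $q$ such that $G=F^{-1}(U)$ satisfies*

$$
m(G)\ge m,\qquad J_m'=f\,q(F),\qquad\int|J_m'-h|<\varepsilon .
$$

*One can require either of the following:*

(A) *$\cos\pi U$ is real analytic;*

(B) *$\cos\pi U$ is infinitely differentiable and has finitely many critical points.*

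Since $\mathscr L_m(f)\neq\{0\}$ by Theorem 3(iii) below, there are functions of types (A) and (B) of every rank. Moreover, $f\,q(F)$ is bounded and uniformly continuous whenever $f$ is.

To describe $\mathscr L_m(f)$, call a set $A$ *$m$-balanced* if $\int_AH_k\,d\gamma=0$ for $1\le k<m$, and define

$$
I_m(t)=\sup\Big\{\int_AH_m\,d\gamma:\ A\text{ is }m\text{-balanced},\ \gamma(A)=t\Big\},\qquad0\le t\le1 .
$$

Let $\ell(p)$ be the coefficient of $z^m$ in a polynomial $p$. Let $\mathscr K_m(f)$ be the closed convex set of those $h\in L^1(\mathbb R)$ for which

$$
\sum_{i=1}^n\Big\{F(B_i)\,Ep_i(Z)+\ell(p_i)\int_{B_i}h\Big\}\le E\max_{i\le n}p_i(Z) \tag{1.4}
$$

for all finite Borel partitions $B_1,\dots,B_n$ of $\mathbb R$ and all polynomials $p_i$ of degree at most $m$.

**THEOREM 3.** *Let $m\ge1$ and let $f$ be any density.*

(i) *We have $\theta\mathscr K_m(f)\subset\mathscr L_m(f)\subset\mathscr K_m(f)$ for $0\le\theta<1$. In particular, $\mathscr K_m(f)$ is the closure of $\mathscr L_m(f)$ in $L^1$.*

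(ii) *Every $h\in\mathscr K_m(f)$ satisfies*

$$
\int h=0,\qquad\int_Bh\le I_m(F(B))\quad\text{for all Borel sets }B. \tag{1.5}
$$

*For each $B$, equality is attained in $\mathscr L_m(f)$.*

(iii) *The set $\mathscr L_m(f)$ contains every $h$ with $\int h=0$ and $|h|\le2I_m(1/2)f$. This constant is positive and cannot be increased.*

The value $\theta=1$ must be excluded. Let $f$ be uniform on $(0,1)$ and $h(x)=\Phi^{-1}(2x\bmod1)$ there. Since $h(X)$ is standard normal, $h\in\mathscr K_1(f)$. But $h=J_1'$ would force $Z=h(X)$, and hence $X=G(h(X))$, although $h$ is two-to-one.

By (ii), $I_m(F(x))$ is the largest possible value of $J_m(x)$. We call $G$ *least favorable* for $(m,f)$ if it has rank $m$, gives the density $f$, and attains this value at every $x$. Let $U_1,U_2,U_4$ be the increasing changes of scale of $-z$, $-z^2$ and $z^2e^{-z^2}$, respectively, for which $U_m(Z)$ is uniform on $(0,1)$.

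**THEOREM 4.** *For $m\ge1$ and any density $f$, the following are equivalent:*

(a) *$m\in\{1,2,4\}$;*

(b) *every $h\in L^1(\mathbb R)$ satisfying* (1.5) *belongs to $\mathscr K_m(f)$;*

(c) *a least favorable transformation for $(m,f)$ exists;*

(d) *some continuous function of rank $m$ is strictly monotone on each of $m$ intervals that cover $\mathbb R$.*

*Fewer than $m$ intervals never suffice in* (d). *When* (a) *holds, the least favorable transformation is $F^{-1}(U_m)$ almost everywhere, and it maximizes $\int\phi(J_m'/f)f$ over $\mathscr L_m(f)$ for every convex $\phi$.*

In these three cases the bound is explicit. The function $I_1=\varphi\circ\Phi^{-1}$ is the Gaussian isoperimetric function, and $I_2(t)=2a\varphi(a)$ with $t=2\Phi(-a)$. Finally,

$$
I_4(t)=2a\varphi(a)(b^2-a^2),
$$

where $0<a<1<b$ are determined by $a\varphi(a)=b\varphi(b)$ and $t=1-2\{\Phi(b)-\Phi(a)\}$.

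This gives a concrete instance of (1.2) with $m=4$ and a normal marginal. Take $G=\Phi^{-1}(U_4)$. Given $U_4(Z)=t$, the variable $Z^2$ takes the values $a^2,b^2$ and has mean 1. Hence

$$
J_4'(x)=\varphi(x)\{(1-a^2)(b^2-1)-2\},\qquad t=\Phi(x).
$$

Since $t=O(b\varphi(b))$, this continuous function is $O(x^2\varphi(x))$ as $|x|\to\infty$, so it meets the conditions on $J_m'$. We do not determine which points of $\mathscr K_m(f)$ outside $\bigcup_{\theta<1}\theta\mathscr K_m(f)$ are attained, nor the least number of monotone pieces when $m\notin\{1,2,4\}$.

The closest earlier work is that of Dehling and Taqqu (1992). Theorem 2 strengthens their continuity to analyticity and adds control of the marginal and of the limit. Bai and Taqqu (2018, 2019) showed that Hermite ranks above 1 are unstable under small perturbations, and Leonenko, Maini, Nourdin and Pistolato (2026) remark that many examples have rank 1 or 2. Theorem 1 gives an obstruction that needs no genericity. We know of no earlier form of Theorems 1 and 4, although the elementary example $z^2e^{-z^2}$ may have been noticed before.

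Several tools are classical. Puiseux expansions of inverse branches, and examples built by composition, are familiar from the polynomial moment problem [Pakovich and Muzychuk (2009)]. Lemma 1 below is a case of Markov's moment problem [Krein and Nudel'man (1977)]. The inequalities (1.4) are those of Blackwell's (1951) comparison of experiments. Lemma 2 is a form of the purification theorem of Dvoretzky, Wald and Wolfowitz (1951), proved by the method of Lindenstrauss (1966). For $m=1$, the problem of prescribing only the law of $E(Z\mid G(Z))$ is solved by Nutz, Wang and Zhang (2024). Proofs of both lemmas are included.

## 2. Proofs

Write $\mathbf H=(H_0,\dots,H_m)$, and let $\mathbf e_0,\dots,\mathbf e_m$ be the coordinate vectors of $\mathbb R^{m+1}$. Suppose that $A$ is, up to a null set, a finite union of intervals with disjoint closures. Let $z_1<\dots<z_n$ be its finite endpoints, with $s_i=1$ at right endpoints and $s_i=-1$ at left ones. Since $(H_{k-1}\varphi)'=-H_k\varphi$, the set $A$ is $m$-balanced if and only if

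$$
\sum_{i=1}^ns_iz_i^k\varphi(z_i)=0,\qquad k=0,\dots,m-2. \tag{2.1}
$$

By Vandermonde's determinant, such a set with $0<\gamma(A)<1$ has $n\ge m$. If $n=m$ and $p(z)=\prod_i(z-z_i)$, the solutions $(c_i)$ of the equations $\sum_i c_iz_i^k=0$, $k\le m-2$, are the multiples of $(1/p'(z_i))$. In that case, therefore,

$$
\varphi(z_1)|p'(z_1)|=\dots=\varphi(z_m)|p'(z_m)|. \tag{2.2}
$$

**LEMMA 1.** *For $0<t<1$ there is exactly one $m$-balanced set of measure $t$ of the form $A_t=\{p>0\}$ with $p$ monic of degree $m$. The polynomial $p$ has $m$ distinct real zeros. If $0\le\kappa\le1$, $\int\kappa\,d\gamma=t$ and $\int\kappa H_k\,d\gamma=0$ for $1\le k<m$, then $\int\kappa H_m\,d\gamma\le I_m(t)$, with equality exactly when $\kappa=\mathbf 1_{A_t}$ a.e. The function $I_m$ is concave and continuous on $[0,1]$, positive inside, and zero at the endpoints.*

PROOF. Since $p^+-tp\ge\min(t,1-t)|p|$, the integral $\int(p^+-tp)\,d\gamma$ attains a positive minimum over monic $p$ of degree $m$. At a minimizer, differentiation shows that $\mathbf 1\{p>0\}-t$ is orthogonal to all polynomials of lower degree. So $A_t=\{p>0\}$ is $m$-balanced and has measure $t$. It has at least $m$ endpoints, which must be the zeros of $p$.

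As $H_m-p$ has degree less than $m$,

$$
\int(\mathbf 1_{A_t}-\kappa)H_m\,d\gamma=\int(\mathbf 1_{A_t}-\kappa)p\,d\gamma=\int|\mathbf 1_{A_t}-\kappa|\,|p|\,d\gamma .
$$

This proves the extremal property. The same identity holds for any $m$-balanced set of measure $t$ of the stated form, which gives uniqueness.

Taking $\kappa\equiv t$ shows that $I_m(t)=\min_p\int(p^+-tp)\,d\gamma$, which is positive and concave in $t$. Finally, $I_m(t)\le\{m!\,t(1-t)\}^{1/2}$ by the Cauchy–Schwarz inequality. □

**LEMMA 2.** *Let $D$ be a Borel set with $\gamma(D)>0$.*

(i) *If countably many functions $\kappa_i\ge0$ have sum $\mathbf 1_D$, then $D$ has a Borel partition $\{D_i\}$ with $\int_{D_i}\mathbf H\,d\gamma=\int\kappa_i\mathbf H\,d\gamma$ for all $i$.*

(ii) *If $\nu$ is a Borel measure on $\mathbb R$ of total mass $\gamma(D)$, there is a Borel map $G:D\to\mathbb R$ such that*

$$
\int_{G^{-1}(B)}\mathbf H\,d\gamma=\frac{\nu(B)}{\gamma(D)}\int_D\mathbf H\,d\gamma\quad\text{for all Borel sets }B .
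$$

PROOF. (i) Consider all nonnegative families with sum at most $\mathbf 1_D$ and with the given integrals. They form a convex set that is compact in the product of the weak\* topologies of $L^\infty(\gamma)$. Comparing total masses shows that each has sum $\mathbf 1_D$ a.e.

Take an extreme point. If its members are not all indicators, two of them exceed some $\varepsilon>0$ on a set of positive measure. That set supports a nonzero function bounded by $\varepsilon$ and orthogonal to $H_0,\dots,H_m$. Adding this function to one member and subtracting it from the other, with either sign, contradicts extremality.

(ii) By (i), $D$ splits into two sets that each carry half of $\int_D\mathbf H\,d\gamma$. Repeat the splitting, and let $\xi(z)\in[0,1]$ have as its binary digits the successive halves containing $z$. Then $\int_{\{\xi\in C\}}\mathbf H\,d\gamma=|C|\int_D\mathbf H\,d\gamma$ for dyadic intervals $C$, and hence for all Borel $C\subset[0,1]$. Compose $\xi$ with the quantile function of $\nu/\gamma(D)$. □

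**PROOF OF THEOREM 1.** Assume that $m=m(G)\ge3$. We first show that $G$ has only finitely many critical points. Since $J_2\equiv0$, every Borel set $B$ satisfies

$$
\int_{G^{-1}(B)\setminus[-1,1]}(z^2-1)\varphi(z)\,dz\le\big|G^{-1}(B)\cap[-1,1]\big| . \tag{2.3}
$$

For $B=\mathbb R\setminus G([-1,1])$, this shows that the open set $G^{-1}(B)$ is empty. So $G$ is bounded and its limits are finite.

Let $G'(z_0)=0$ with $|z_0|>1$, and take $B=[G(z_0)-\varepsilon,G(z_0)+\varepsilon]$. As $\varepsilon\downarrow0$, the left side of (2.3) is at least a positive multiple of $\sqrt\varepsilon$. The right side is $O(\varepsilon)$ unless $G$ takes the value $G(z_0)$ at a critical point in $[-1,1]$. Critical points are isolated, so $G$ has finitely many critical values. The values at consecutive critical points are distinct, and therefore differ by at least a fixed positive amount. Since the limits at $\pm\infty$ exist, the critical points are finite in number.

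Replacing $G$ by $\pm(G-G(\infty))$, assume that $G(z)\downarrow0$ as $z\uparrow\infty$. For small $x>0$, the set $\{G>x\}$ has endpoints of three kinds:

- a right endpoint $a=a(x)$, which tends to $\infty$ as $x\downarrow0$;
- a left endpoint $-b=-b(x)$, which tends to $-\infty$ and is present exactly when $G$ tends to $0$ from above at $-\infty$;
- finitely many endpoints that tend to zeros of $G$.

Near a zero of order $k$, the function $G$ is plus or minus the $k$th power of an analytic local coordinate. So the endpoints of the third kind are convergent power series in $x^{1/N}$ for some integer $N$. By (2.1), the same is true of

$$
P_k(x)=a^k\varphi(a)-(-b)^k\varphi(b),\qquad k=0,\dots,m-2,
$$

where the second term is omitted if $b$ is absent. Consequently each of these $P_k$ either vanishes identically or is asymptotic to a nonzero multiple of a rational power of $x$.

Let $u=\min(a,b)$, with $u=a$ if $b$ is absent. For small $x$ we have $u\varphi(u)\le P_1\le2u\varphi(u)$. Hence $P_1\sim c_1x^\nu$ with $c_1>0$ and rational $\nu>0$, and $u^2\sim2\nu\log(1/x)$. It follows that

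$$
\text{no ratio }P_k/P_l\text{ with }k,l\le m-2\text{ is asymptotic to }u\text{ or to }u^2 . \tag{2.4}
$$

If $b$ were absent, then $P_1/P_0=u$, contrary to (2.4). So $b$ is present, and the two limits of $G$ agree.

Next, $|P_0|\le\varphi(u)\le P_1/u$. Thus $P_0/P_1\to0$, and therefore $P_0/P_1=O(x^\varepsilon)$ for some $\varepsilon>0$. This gives

$$
\varphi(a)-\varphi(b)=O(x^\varepsilon u\varphi(u))=o(\varphi(u)).
$$

Hence $\varphi(a)\sim\varphi(b)$, $a\sim b$ and $a\varphi(a)\sim b\varphi(b)\sim c_1x^\nu/2$. Since $x=G(a)=G(-b)$, this is (1.3) with $\beta=1/\nu$.

Suppose that $m\ge4$ and $P_0\not\equiv0$. Then $a\ne b$ for all small $x$, and

$$
\frac{P_2}{P_0}=\frac{\int_a^b(z^2-2)\,z\varphi(z)\,dz}{\int_a^bz\varphi(z)\,dz}\sim u^2,
$$

again contrary to (2.4). So $m\ge4$ implies $a\equiv b$. Then $G(z)=G(-z)$ for large $z$, and by analyticity for all $z$. If $m\ge5$, we would now have $P_3/P_1=u^2$. Therefore $m\le4$.

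It remains to give examples. The functions $z$ and $z^2$ have ranks 1 and 2. For $G(z)=z^2e^{-z^2}$, the nontrivial sets $\{G>x\}$ are $\{a<|z|<b\}$ with $a\varphi(a)=b\varphi(b)$. They satisfy (2.1) for $k=0,1,2$, so the rank is 4.

For rank 3, put $\sigma(y)=(\sinh y)/y$ and

$$
v_1(s,d)=\int_{d-s}^{d+s}z\varphi(z)\,dz=2s\varphi(s)e^{-d^2/2}\,d\,\sigma(sd),
$$

$$
v_2(s,d)=\int_{d-s}^{d+s}(1-z^2)\varphi(z)\,dz=2s\varphi(s)e^{-d^2/2}\{\cosh sd-d^2\sigma(sd)\}.
$$

The equation $v_1=\varepsilon v_2^3$ holds whenever $d=\varepsilon T(s,d)$, where

$$
T(s,d)=4s^2\varphi(s)^2e^{-d^2}\{\cosh sd-d^2\sigma(sd)\}^3/\sigma(sd).
$$

The function $T$ is analytic and even in $s$, and it is bounded together with its first derivatives on $\mathbb R\times[-1,1]$. For small $\varepsilon>0$, the contraction principle and the implicit function theorem give an even analytic solution $d(s)$ with $|d|\le1$ and $|d'|\le1/2$. Also $d(s)\ne0$ for $s\ne0$, because $T(s,0)>0$.

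Thus $s\mapsto s+d(s)$ is an analytic diffeomorphism of $\mathbb R$, and it maps $(-s,s)$ onto $(d(s)-s,d(s)+s)$. Put $v(s)=v_2(s,d(s))$, an odd function, and define $G(s+d(s))=v(s)^2$. Then $G$ is analytic and nonconstant, and it tends to $0$ at $\pm\infty$. For continuous $g$,

$$
\int g(G)(1-z^2)\,d\gamma=\int_0^\infty g(v^2)\,v'\,ds=0,\qquad\int g(G)\,z\,d\gamma=\int_0^\infty g(v^2)\,3\varepsilon v^2v'\,ds=0,
$$

because $v(0)=v(\infty)=0$. So $m(G)\ge3$, and by the first part of the proof $G$ is eventually strictly monotone. If $G$ were even, then $G(s+d(s))=G(s-d(s))$ would force $d(s)=0$ for large $s$. Hence $G$ is not even, and its rank is 3. □

**PROOF OF THEOREM 2.** Let $h$ arise from $G_*$, and put $V=F\circ G_*$. Then $V(Z)$ is uniform and $h=f\psi(F)$, where $\psi(t)=E(H_m(Z)\mid V(Z)=t)$. For $0<\theta<1$ and $N\ge1$, define

$$
g_j(z)=2\theta\Big(1-\frac j{N+1}\Big)E\cos\Big(\pi jV\big(\theta z+\sqrt{1-\theta^2}\,Z\big)\Big),\qquad\rho(u,z)=\sum_{j=1}^N\frac{\sin\pi ju}{\pi j}\,g_j(z).
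$$

Each $g_j$ is a Gaussian convolution of a bounded function, so it is entire and bounded on horizontal strips. Positivity of Fejér's kernel gives $\partial_u\rho\ge-\theta$. The Gaussian smoothing multiplies the $k$th Hermite coefficient by $\theta^k$. Therefore

$$
\int\rho(u,z)\mathbf H(z)\,\gamma(dz)=\eta(u)\mathbf e_m,
$$

where $\eta$ is odd and 2-periodic, and $q=\eta'$ is $\theta^{m+1}$ times the $N$th Fejér mean of the cosine series of $\psi$.

Fix $\theta$ and $N$ so that $\int_0^1|q-\psi|<\varepsilon$. It suffices to construct $U$, of type (A) or (B), such that

$$
\int_{\{U\le t\}}\mathbf H\,d\gamma=t\mathbf e_0+\eta(t)\mathbf e_m,\qquad0\le t\le1. \tag{2.5}
$$

We start from a zigzag of small period $2\delta$ and move its level sets slightly.

In case (A), put $U_0(z)=\operatorname{dist}(z/\delta,2\mathbb Z)$ and $\omega\equiv1$. In case (B), let $\Lambda$ be the least odd multiple of $\delta$ with $\Lambda\ge1/\delta$. Use the same formula for $|z|\le\Lambda$, and put $U_0(z)=\tau((|z|-\Lambda)/\delta)$ otherwise. Here $\tau$ is a fixed smooth function with $\tau'<0$, equal to $1-y$ near $y=0$ and to $1/y$ for large $y$. In case (B), also let $\omega$ be a smooth function with values in $[0,1]$, equal to 1 near 0 and vanishing outside $(-1,1)$.

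Put

$$
\mathbf R(t)=\int_{\{U_0\le t\}}\mathbf H\,d\gamma-t\mathbf e_0,\qquad0\le t\le1 .
$$

This vanishes at $0$ and $1$; extend it to an odd 2-periodic function. In case (A),

$$
\mathbf R(t)=\sum_{j\in\mathbb Z}\int_{\delta(2j-t)}^{\delta(2j+t)}\mathbf H\,d\gamma-t\mathbf e_0
$$

is analytic. In case (B), the extension is infinitely differentiable. Indeed, near $t=1$ the function $\mathbf R$ is an odd analytic function of $1-t$. Near $t=0$ it is an odd analytic function plus $\int_{|z|\ge\Lambda+\delta/t}\mathbf H\,d\gamma$, all of whose derivatives vanish at $0$.

Moreover, $\mathbf R\to0$ in $C^1$ as $\delta\to0$. The zigzag contributes to $\mathbf R'+\mathbf e_0$ a Riemann sum for $\int\mathbf H\,d\gamma=\mathbf e_0$. In case (B), the two tails contribute in addition at most a constant times $\sup_{|z|\ge\Lambda}z^4|\mathbf H(z)|\varphi(z)$.

For $y\in\mathbb R^{m+1}$ with $|y|\le1$, put

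$$
w(u,z,y)=\omega(\delta z)\{\rho(u,z)+y\cdot\mathbf H(z)\varphi(z)\},\qquad
\mathbf S(u,y)=\sum_{j\in\mathbb Z}\int_{z_j}^{z_j+\delta w(u,z_j,y)}\mathbf H\,d\gamma,
$$

where $z_j=\delta(u+2j)$. The function $\mathbf S$ is smooth and 2-periodic in $u$. In case (A) it is analytic, because the series converges locally uniformly for complex arguments.

Up to a factor 2, the series and its first derivatives are Riemann sums of mesh $2\delta$ with Gaussian domination. Hence, as $\delta\to0$,

$$
2\mathbf S(u,y)\to\eta(u)\mathbf e_m+\Gamma y\quad\text{in }C^1(\mathbb R\times\{|y|\le1\}),
$$

where $\Gamma=\int\mathbf H\mathbf H^{\mathsf T}\varphi\,d\gamma$ is positive definite. For small $\delta$, the equation

$$
2\mathbf S(u,y)=\eta(u)\mathbf e_m-\mathbf R(u) \tag{2.6}
$$

therefore has a unique solution $y(u)$ in the unit ball. This solution is smooth and 2-periodic, it is analytic in case (A), and it tends to $0$ in $C^1$ as $\delta\to0$.

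Define $\chi(z)=z+\delta w(z/\delta,z,y(z/\delta))$. Uniformly in $z$,

$$
\chi'(z)=1+\omega(\delta z)\,\partial_u\rho(z/\delta,z)+o(1)\ge1-\theta+o(1).
$$

So $\chi$ is a diffeomorphism of $\mathbb R$ for small $\delta$. It is analytic in case (A), and it is the identity for $|z|\ge\Lambda$ in case (B).

Let $U=U_0\circ\chi^{-1}$. Then $\cos\pi U$ has the required regularity, because $\cos\pi U_0$ has it. The set $\{U\le t\}$ is obtained from $\{U_0\le t\}$ by applying $\chi$ to the endpoints $\delta(2j\pm t)$. Thus

$$
\int_{\{U\le t\}}\mathbf H\,d\gamma=t\mathbf e_0+\mathbf R(t)+\mathbf S(t,y(t))-\mathbf S(-t,y(-t)).
$$

Since $\eta$ and $\mathbf R$ are odd, (2.6) turns this into (2.5). □

**PROOF OF THEOREM 3.** Let $(X,Z)$ be any pair with marginal laws $F$ and $\gamma$ such that

$$
E\big(\mathbf H(Z)\mathbf 1\{X\in B\}\big)=F(B)\mathbf e_0+\Big(\int_Bh\Big)\mathbf e_m\quad\text{for all Borel sets }B. \tag{2.7}
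$$

The left side of (1.4) is then $\sum_iE(p_i(Z)\mathbf 1\{X\in B_i\})$, so $h\in\mathscr K_m(f)$. In particular, $\mathscr L_m(f)\subset\mathscr K_m(f)$.

Conversely, let $h\in\mathscr K_m(f)$. We claim that for every countable Borel partition $\{B_i\}$ there are functions $\kappa_i\ge0$ with sum 1 such that

$$
\int\kappa_i\mathbf H\,d\gamma=F(B_i)\mathbf e_0+\Big(\int_{B_i}h\Big)\mathbf e_m. \tag{2.8}
$$

For a finite partition, the arrays $(\int\kappa_i\mathbf H\,d\gamma)_i$ form a compact convex set whose support function is the right side of (1.4). So (2.8) follows by separation. For a countable partition, merge all cells after the $n$th and take a weak\* limit point as $n\to\infty$. The limiting functions have sum at most 1 and total mass 1, which proves the claim.

Applied to the partition $B,B^c$, formula (2.8) and Lemma 1 give (1.5). They also show that $h=0$ a.e. on $\{f=0\}$.

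Let $0\le\theta<1$, $\lambda=2I_m(1/2)$ and $\delta=(1-\theta)\lambda$. Partition $\mathbb R$ into countably many sets $B_i$ with $F(B_i)>0$, on each of which $\theta h/f$ varies by at most $\delta$ outside an $F$-null set. Let $y_i=\theta\int_{B_i}h/F(B_i)$, and take $\kappa_i$ from (2.8).

The function $g=2\cdot\mathbf 1_{A_{1/2}}-1$ satisfies $\int g\mathbf H\,d\gamma=\lambda\mathbf e_m$. Hence the nonnegative functions

$$
\kappa_{i\pm}=\tfrac12\{\theta\kappa_i+(1-\theta)F(B_i)(1\pm g)\}
$$

have sum 1 and satisfy

$$
\int\kappa_{i\pm}\mathbf H\,d\gamma=\tfrac12F(B_i)\{\mathbf e_0+(y_i\pm\delta)\mathbf e_m\}.
$$

By Lemma 2(i), we may replace them by the indicators of a partition $\{D_{i\pm}\}$ of $\mathbb R$. On $D_{i\pm}$, define $G$ by Lemma 2(ii), using the measure

$$
\nu_{i\pm}(dx)=\frac12\Big\{f(x)\pm\frac{\theta h(x)-y_if(x)}\delta\Big\}\mathbf 1_{B_i}(x)\,dx .
$$

This measure is nonnegative and has mass $F(B_i)/2$. On $B_i$ we have

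$$
\nu_{i+}+\nu_{i-}=f\,dx,\qquad(y_i+\delta)\nu_{i+}+(y_i-\delta)\nu_{i-}=\theta h\,dx .
$$

So $X=G(Z)$ satisfies (2.7) with $\theta h$ in place of $h$. This proves (i).

For equality in (1.5), we may assume that $t=F(B)\in(0,1)$. Apply Lemma 2(ii) to $A_t$ and its complement, with the restrictions of $F$ to $B$ and $B^c$.

For (iii), apply Lemma 2(ii) to $A_{1/2}$ and its complement, with the measures $\frac12(f\pm h/\lambda)\,dx$. The constant is sharp by (1.5), applied to $h=cf(2\cdot\mathbf 1_B-1)$ with $F(B)=1/2$. □

**PROOF OF THEOREM 4.** We show that (a) implies the other statements, that each of them makes the sets $A_t$ increase with $t$, and that this nesting implies (a).

Assume (a). The functions $z$, $z^2$ and $z^2e^{-z^2}$ give (d). For $0<t<1$, the set $\{U_m<t\}$ is $m$-balanced and has the form $\{p>0\}$, where $p$ is $z-a$, $z^2-a^2$ or $(z^2-a^2)(z^2-b^2)$. By Lemma 1 it equals $A_t$. This proves (c) for $F^{-1}(U_m)$, and integration over $A_t$ gives the stated formulas for $I_m$.

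Let $h$ satisfy (1.5). Applying (1.5) to subsets of $\{f=0\}$ and to their complements shows that $h=0$ a.e. there. Let $X$ have law $F$, and put $Y=h(X)/f(X)$ and $W=I_m'(U_m(Z))$. Both variables have mean 0, and $E(\mathbf H(Z)\mid W)=\mathbf e_0+W\mathbf e_m$. For real $c$ and $t=P\{Y>c\}$,

$$
E(Y-c)^+\le I_m(t)-ct=E\big((W-c)\mathbf 1\{U_m(Z)\le t\}\big)\le E(W-c)^+ .
$$

By Strassen's (1965) theorem, these inequalities and the equality of the means imply that $Y$ and $W$ can be coupled with $E(W\mid Y)=Y$. Join this coupling to the laws of $(X,Y)$ and $(W,Z)$ so that $X,Y,W,Z$ is a Markov chain. The resulting pair $(X,Z)$ satisfies (2.7), which proves (b). Jensen's inequality gives $E\phi(Y)\le E\phi(W)$ for convex $\phi$, with equality for the transformation $F^{-1}(U_m)$.

Now let $m$ be arbitrary. We show that each of (b), (c) and (d) implies

$$
A_s\subset A_t\quad\text{up to a null set},\qquad0<s<t<1. \tag{2.9}
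$$

Under (c), Lemma 1 gives $\{G\le x\}=A_{F(x)}$ a.e. whenever $0<F(x)<1$. This yields (2.9), and also the uniqueness of $G$.

Under (b), take $h=fI_m'(F)$, which satisfies (1.5) because $I_m'$ is nonincreasing. Apply (2.8) to the three intervals cut out by $F^{-1}(s)$ and $F^{-1}(t)$. Lemma 1 forces $\kappa_1=\mathbf 1_{A_s}$ and $\kappa_1+\kappa_2=\mathbf 1_{A_t}$ a.e., which gives (2.9).

For (d), let $G$ be continuous, of rank $m$, and strictly monotone on each of $n\le m$ intervals covering $\mathbb R$. For $\inf G<x<\sup G$, the set $\{G\le x\}$ has at least $m$ endpoints, while the equation $G=x$ has at most $n$ solutions. Hence $n=m$, and each monotone piece takes every such value $x$. After a change of sign, we may assume that $G(\infty)=\inf G$. Then $\{G\le x\}$ contains a right half-line and has exactly $m$ endpoints, so it equals $A_{F(x)}$ a.e. Since $F$ is continuous, (2.9) follows.

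Finally, assume (2.9), and let $z_1(t)<\dots<z_m(t)$ be the endpoints of $A_t$. They are continuous in $t$: since $\gamma(A_s\triangle A_t)=|t-s|$, every neighborhood of an endpoint of $A_t$ contains an endpoint of $A_s$ when $s$ is close to $t$. By (2.9), each component of $A_t$ therefore shrinks as $t$ decreases.

There are $N$ bounded components and $e\in\{1,2\}$ unbounded ones, with $m=2N+e$. If $N=0$, then $m$ is 1 or 2, so let $N\ge1$. As $t\downarrow0$, the bounded components shrink to distinct points $y_1,\dots,y_N$ lying in their closures. The remaining $e$ endpoints escape to infinity.

Let $M=\max_j|z_j(t)|$. At an endpoint of modulus $M$, the common value in (2.2) is at most $(2M)^{m-1}\varphi(M)$. At an endpoint of a bounded component, it is at least a fixed positive multiple of the length of that component. All these lengths are therefore $o(M^{-2})$.

Let $(z_j,z_{j+1})$ be the component that shrinks to $y_i$. By (2.2), the function

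$$
z\mapsto-\frac{z^2}2+\sum_{k\ne j,j+1}\log|z-z_k|
$$

takes equal values at $z_j$ and $z_{j+1}$, so its derivative vanishes between them. Replacing every bounded point by its limit gives

$$
-y_i+\sum_{l\ne i}\frac2{y_i-y_l}+\sum_{z_k\text{ escaping}}\frac1{y_i-z_k}=o(M^{-2}). \tag{2.10}
$$

The last sum tends to 0, and the other terms on the left do not depend on $t$. Those terms must therefore cancel; this is Stieltjes' system of equations for the zeros of $H_N$. Hence the last sum is itself $o(M^{-2})$.

If $e=1$, that sum is asymptotic to $-1/M$, a contradiction. If $e=2$, it equals

$$
\frac{2y_i-z_1-z_m}{(y_i-z_1)(y_i-z_m)},
$$

and the denominator is $O(M^2)$. So $z_1+z_m\to2y_i$ for every $i$. The $y_i$ are distinct, which forces $N=1$ and $m=4$. □
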